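# The Speed Limit of Selection in Parallel Genetic Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

When a genetic algorithm applies proportional selection alone to a very large population, the expected fitness of generation $i$ is close to the moment ratio $E_{\mathcal S}[F^i]/E_{\mathcal S}[F^{i-1}]$ of the objective function. Parallel genetic algorithms replace the single population by islands, grids or hierarchies, and population structure is known to be capable of amplifying selection. We ask whether some structure can beat the moment ratio.

We prove that none can. The bound holds for every positive objective function, in every generation, and for all sizes, weights and migration schedules that do not depend on the run. It applies to the whole distribution of fitness, in the hazard rate order. We also determine the gap to the bound, up to constants that do not depend on the structure. The gap is governed by the sizes of the neighborhoods from which parents are drawn, and not by the total size of the population.

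## 1 Introduction

Consider a genetic algorithm that maximizes a positive function $F$ on a space $\mathcal S$ of encodings using proportional selection only. Estivill-Castro [4] showed that, for a large population, the expected average fitness of generation $i$ satisfies

$$E[Av(P_i)]\approx r_i:=\frac{E_{\mathcal S}[F^i]}{E_{\mathcal S}[F^{i-1}]},$$

where $E_{\mathcal S}$ is the average over $\mathcal S$. He concluded that enlarging the population does not speed up the search, and recommended spending extra resources on subpopulations that exchange migrants. In his Table 1, every measurement with selection only lies slightly below $r_i$. These observations suggest a question. Is $r_i$ a ceiling, or can a well-designed arrangement of subpopulations exceed it?

Earlier work points in both directions. Goldberg and Deb [5] derive growth curves for selection from deterministic equations. Sarma and De Jong [11] observe slower growth when selection is local, and Rudolph [10] bounds takeover times on graphs. On the other hand, Lieberman, Hauert and Nowak [9] exhibit graphs that raise the fixation probability of an advantageous mutant, and Tkadlec et al. [13] study what this costs in time. Abbara and Bitbol [1] exclude such amplification for a model of subpopulations in its branching process regime. These studies of structure follow one favored type against the rest. For many types, Goldberg, Roth and Schwarz [6] bound fixation probabilities on graphs by comparison with two-type processes. In the theory of particle filters, the bias of a single population, or of isolated islands, is known asymptotically in their size [2, 14]. Closest in spirit to our result is that of Eremeev [3], who shows that a single population under tournament selection and monotone mutation is bounded by its infinite-population limit. His proof applies Jensen's inequality to each fitness threshold separately. Under proportional selection the thresholds do not decouple, unless $F$ takes only two values.

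We prove that $r_i$ is a ceiling for every population structure and any number of fitness values. We also show that it is the least such ceiling, and we identify the structures that approach it. The statement is delicate in two ways. It fails if the initial chromosomes are uniform but dependent. Moreover, a structure *can* amplify selection between two suboptimal fitness values, by an arbitrarily large factor and within two rounds.

Section 2 describes the model. Section 3 states and proves the results, Section 4 draws practical consequences, and Section 5 discusses their limits. We borrow two running examples from [4]: a function $F_0$ equal to $1$ on half of $\mathcal S$ and to $3$ on the other half, and $F_1(x)=255^2-x^2$.

## 2 The structured genetic algorithm

Let $\mathcal S$ be finite, and let $F$ be positive and not constant. Generation $s$ occupies a finite nonempty set $V_s$ of *slots*, and these sets are disjoint. Each slot $v\in V_{s+1}$ has weights $w_{vu}\ge0$, for $u\in V_s$, that sum to $1$. Its *neighborhood* is $N(v)=\{u: w_{vu}>0\}$. The slots and weights form a *structure*, on which the algorithm of Figure 1 runs.

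> Fill each slot $u\in V_1$ with an independent uniform chromosome $c_u\in\mathcal S$.
>
> For $s=1,2,\dots$, and independently for each $v\in V_{s+1}$:
>
> - choose a parent $u\in V_s$ with probability $w_{vu}F(c_u)\big/\sum_{u'}w_{vu'}F(c_{u'})$;
> - set $c_v\leftarrow c_u$.

*Figure 1: The structured genetic algorithm with selection only.*

We write $P_i=\langle c_v\rangle_{v\in V_i}$, and $Av(P_i)$ for the average of $F(c_v)$ over $V_i$. The classical algorithm has $n$ slots per generation and all weights equal to $1/n$. Cellular algorithms take neighborhoods from a grid. Island models are also included, because moving or copying migrants only changes the weights of the next round. The weights may be random, provided that they are drawn independently of the run; we then condition on them.

**Definition 2.1** *Let $y_1<\dots<y_k$ be the values of $F$. A chromosome of fitness $y_j$ has level $j$, and $\mu(j)$ is the fraction of $\mathcal S$ at level $j$. We write $X_v$ for the level of $c_v$, and $p_v(j)=Prob[X_v=j]$. The predicted distribution of generation $i$ is*

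$$q_i(j)=\mu(j)\,y_j^{\,i-1}\big/E_{\mathcal S}[F^{i-1}].$$

The mean fitness under $q_i$ is $r_i$. We abbreviate $\sum_{j>b}p(j)$ to $p(>b)$, and use $p(\ge a)$ similarly. The predicted mean fitness above level $b$ is

$$r_s(b)=\sum_{j>b}y_j\,q_s(j)\Big/q_s(>b).$$

**Definition 2.2** *Put $\kappa(v)=0$ for $v\in V_1$, and $\kappa(v)=\sum_u w_{vu}\,(w_{vu}+\kappa(u))$ for later slots. The locality $\kappa_i$ of the structure is the average of $\kappa(v)$ over $V_i$.*

Thus, if we start at a uniform slot of $V_i$ and walk back to $V_1$ according to the weights, $\kappa_i$ is the expected sum of the weights we traverse. For uniform weights on neighborhoods of size $m$, we have $\kappa_i=(i-1)/m$.

When $k=2$, as for $F_0$, the bound $E[Av(P_i)]\le r_i$ is easy. If the weighted proportion of level $2$ in $N(v)$ is $z$, then $v$ receives level $2$ with probability $y_2z/(y_2z+y_1(1-z))$. This is increasing and concave in $z$, so Jensen's inequality and induction give $p_v(2)\le q_i(2)$. The argument uses only the marginal distributions of the initial slots. No such argument can work for $k=3$.

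**Example 2.3** Let $\mathcal S=\{1,3,4\}$ and $F(c)=c$. Run the classical algorithm with $n=2$, but let $P_1$ be $\langle1,4\rangle$, $\langle4,1\rangle$ or $\langle3,3\rangle$ with equal probabilities. Each initial chromosome is uniform, and yet

$$E[Av(P_2)]=\frac23\cdot\frac{17}{5}+\frac13\cdot3=\frac{49}{15}>\frac{13}{4}=r_2 .$$

In Figure 1, slots with common ancestors become dependent after one round. We must show that the dependence created by selection is never of this helpful kind.

## 3 No structure beats the moment ratio

**Theorem 3.1** *Consider any structure, and let $\omega\ge0$ be a lower bound on its nonzero weights. For all $i\ge1$, $v\in V_i$ and $1\le a\le b<k$,*

$$\frac{p_v(>b)}{q_i(>b)}\;\le\;\frac{p_v(a)}{q_i(a)}\;\prod_{s=1}^{i-1}\left(1-\omega\Big(1-\frac{y_a}{r_s(b)}\Big)\right).\tag{1}$$

*Consequently,*

$$\frac{p_v(>b)}{p_v(\ge a)}\le\frac{q_i(>b)}{q_i(\ge a)}\qquad\text{and}\qquad E[Av(P_i)]\le\frac{E_{\mathcal S}[F^i]}{E_{\mathcal S}[F^{i-1}]}.\tag{2}$$

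The first inequality in (2) says that $p_v$ lies below $q_i$ in the hazard rate order [12]. Its case $a=1$ is stochastic domination. The next result measures the gap.

**Theorem 3.2** *For each $i\ge2$ there are constants $0<C_1\le C_2$, depending only on $i$ and on the distribution of $F$, such that every structure satisfies*

$$C_1\kappa_i\le r_i-E[Av(P_i)]\le C_2\kappa_i .$$

*In particular, $r_i$ is the supremum of $E[Av(P_i)]$ over all structures. It is never attained, and a sequence of structures approaches it if and only if $\kappa_i\to0$.*

The proof of Theorem 3.1 has three steps.

1. We find a cone of test functions that is preserved by a round of selection.
2. We show that, relative to its prediction, the top level is no more likely than any other level, even after weighting by a test function.
3. We use this to show that merging the two top levels makes every lower level less likely. Repeated merging then turns all the levels above $b$ into a single top level.

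Merging makes fitness depend on the generation, so we work in a wider class of processes.

**Definition 3.3** *A scheme consists of slots $V_s$, nonempty neighborhoods $N(v)\subseteq V_s$ for $v\in V_{s+1}$, a positive distribution $\mu$ on $\{1,\dots,k\}$, and positive functions $G_s$ and $g_{vu}$ on $\{1,\dots,k\}$. We require $g_{vu}$ and $G_s/g_{vu}$ to be nondecreasing for all $v\in V_{s+1}$ and $u\in N(v)$.*

*The levels $X_u$, for $u\in V_1$, are independent with distribution $\mu$. Each later slot $v$ independently copies the level of a parent $u\in N(v)$, chosen with probability proportional to $g_{vu}(X_u)$. The predicted masses are*

$$\lambda_s(j)=\mu(j)\,G_1(j)\cdots G_{s-1}(j).$$

Figure 1 is the scheme with $G_s(j)=y_j$ and $g_{vu}=w_{vu}G_s$. In that case $\lambda_s$ is proportional to $q_s$.

### 3.1 The test functions

Write $\mathbf X_s=(X_u)_{u\in V_s}$, and let $[\,\cdot\,]$ denote the indicator of a predicate. A *pattern* is a function on $\{1,\dots,k\}^{V_s}$ of the form

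$$x\mapsto\prod_{u\in K}[x_u=j_u],\qquad K\subseteq V_s,\quad j_u<k\text{ for all }u\in K.$$

The set $K$ may be empty. Let $\mathcal C_s$ be the cone of nonnegative linear combinations of patterns. It is finitely generated, hence closed under limits. It is also closed under products, because a product of patterns is a pattern or zero.

For a function $\Psi$ and a slot $u$, let $\Psi^u(x)$ be the value of $\Psi$ after $x_u$ is replaced by $k$. This operation deletes the patterns that involve $u$ and keeps the others. Therefore,

$$\Psi\in\mathcal C_s\quad\Longrightarrow\quad\Psi^u\in\mathcal C_s\ \text{ and }\ \Psi^u\le\Psi.\tag{3}$$

For $v\in V_{s+1}$, define the following sums over $u\in N(v)$:

$$D_v(x)=\sum_u g_{vu}(x_u),\qquad D_v^*=\sum_u g_{vu}(k),\qquad B_{v,j}(x)=\sum_u g_{vu}(j)[x_u=j].$$

Given $\mathbf X_s=x$, slot $v$ receives level $j$ with probability $B_{v,j}(x)/D_v(x)$. Let $T\Psi(x)=E[\Psi(\mathbf X_{s+1})\mid\mathbf X_s=x]$.

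**Lemma 3.4** *For $v\in V_{s+1}$ we have $1/D_v\in\mathcal C_s$. Moreover, $T$ maps $\mathcal C_{s+1}$ into $\mathcal C_s$.*

**Proof:** The function

$$R(x)=D_v^*-D_v(x)=\sum_{u\in N(v)}\sum_{j<k}\big(g_{vu}(k)-g_{vu}(j)\big)[x_u=j]$$

lies in $\mathcal C_s$ and satisfies $0\le R<D_v^*$. Hence $1/D_v=\sum_{t\ge0}R^t/(D_v^*)^{t+1}\in\mathcal C_s$.

Since slots choose independently, $T$ maps the pattern $\prod_{v\in K}[x_v=j_v]$ to $\prod_{v\in K}B_{v,j_v}/D_v$. As each $j_v<k$, all these factors lie in $\mathcal C_s$. $\square$

The geometric series above is an algebraic form of the potential parents used in ancestral selection graphs [7, 8].

### 3.2 The top level

A *line* is a sequence $\gamma=(v_1,\dots,v_s)$ with $v_t\in V_t$ and $v_t\in N(v_{t+1})$. Let $L(\gamma,j)$ be the event that $X_{v_1}=j$ and each $v_{t+1}$ chooses $v_t$ as its parent. The event $X_v=j$ is the disjoint union of the events $L(\gamma,j)$ over the lines ending at $v$. Put

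$$\beta_{vu}(j)=1-\frac{g_{vu}(k)-g_{vu}(j)}{D_v^*}\in(0,1],\qquad\beta(\gamma,j)=\prod_{t=1}^{s-1}\beta_{v_{t+1}v_t}(j).$$

We write $E[Z;A]$ for the expectation of $Z$ times the indicator of $A$.

**Lemma 3.5** *In any scheme, for every line $\gamma=(v_1,\dots,v_s)$, every $j<k$ and every $\Psi\in\mathcal C_s$,*

$$\frac{E[\Psi(\mathbf X_s);L(\gamma,k)]}{\lambda_s(k)}\le\beta(\gamma,j)\,\frac{E[\Psi(\mathbf X_s);L(\gamma,j)]}{\lambda_s(j)}.\tag{4}$$

*In particular, for every $u\in V_s$,*

$$\frac{E[\Psi(\mathbf X_s);X_u=k]}{\lambda_s(k)}\le\frac{E[\Psi(\mathbf X_s);X_u=j]}{\lambda_s(j)}.\tag{5}$$

**Proof:** Inequality (5) follows from (4) by summing over lines. We prove (4) by induction on the length of the line.

Let $v$ be the last slot of $\gamma$. Replacing $\Psi$ by $\Psi^v$ leaves the left side of (4) unchanged and, by (3), does not increase the right side. So we may assume that $\Psi$ does not depend on $x_v$.

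*Basis of induction:* For $s=1$, the initial levels are independent, and both sides equal $E[\Psi(\mathbf X_1)]$.

*Induction step:* Let $\gamma$ consist of a line $\gamma'$ ending at $u\in V_s$, followed by $v\in V_{s+1}$. Given the run up to generation $s$, the choice made by $v$ is independent of $\Psi(\mathbf X_{s+1})$. Thus, for every level $l$,

$$\frac{E[\Psi(\mathbf X_{s+1});L(\gamma,l)]}{\lambda_{s+1}(l)}=\frac{g_{vu}(l)}{G_s(l)}\cdot\frac{E[(T\Psi/D_v)(\mathbf X_s);L(\gamma',l)]}{\lambda_s(l)}.\tag{6}$$

Let $\Phi=T\Psi/D_v^u$. By Lemma 3.4 and (3), $\Phi\in\mathcal C_s$. Where $x_u=k$, we have $\Phi=T\Psi/D_v$. Where $x_u=j$, the bound $D_v^u\le D_v^*$ gives

$$D_v=D_v^u-\big(g_{vu}(k)-g_{vu}(j)\big)\le\beta_{vu}(j)\,D_v^u,$$

and so $\Phi\le\beta_{vu}(j)\,T\Psi/D_v$ there. The induction hypothesis for $\gamma'$ and $\Phi$ now yields

$$\frac{E[(T\Psi/D_v)(\mathbf X_s);L(\gamma',k)]}{\lambda_s(k)}\le\beta(\gamma',j)\,\beta_{vu}(j)\,\frac{E[(T\Psi/D_v)(\mathbf X_s);L(\gamma',j)]}{\lambda_s(j)}.$$

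Finally, $g_{vu}(k)/G_s(k)\le g_{vu}(j)/G_s(j)$ by Definition 3.3. Using (6) with $l=k$ and with $l=j$ completes the step. $\square$

### 3.3 Merging two levels

Let $k\ge3$, and put

$$\theta_s=\frac{\lambda_s(k)}{\lambda_s(k-1)+\lambda_s(k)}.$$

The *merged scheme*, marked by tildes, has the same slots and neighborhoods, and levels $1,\dots,k-1$. Its data at levels $j\le k-2$ are unchanged. At the new top level we set $\tilde\mu(k-1)=\mu(k-1)+\mu(k)$ and

$$\tilde h(k-1)=(1-\theta_s)\,h(k-1)+\theta_s\,h(k),$$

where $h$ stands for $G_s$ or for any $g_{vu}$ with $v\in V_{s+1}$.

This is again a scheme. Indeed, $\tilde g_{vu}(k-1)\ge g_{vu}(k-1)$, and $\tilde G_s(k-1)/\tilde g_{vu}(k-1)$ lies between the values of $G_s/g_{vu}$ at $k-1$ and at $k$. By induction on $s$, the choice of $\theta_s$ preserves the predicted masses:

$$\tilde\lambda_s(k-1)=\lambda_s(k-1)+\lambda_s(k),\qquad\tilde\lambda_s(j)=\lambda_s(j)\quad(j\le k-2).\tag{7}$$

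**Lemma 3.6** *For every slot $v$ and every $j\le k-2$, we have $p_v(j)\ge\tilde p_v(j)$.*

**Proof:** Let $\pi$ replace each coordinate equal to $k$ by $k-1$. The patterns of the merged scheme involve only levels up to $k-2$. Hence $\Psi\in\tilde{\mathcal C}_s$ implies $\Psi\circ\pi\in\mathcal C_s$.

We prove the stronger claim that

$$E[\Psi(\pi\mathbf X_s)]\ge E[\Psi(\tilde{\mathbf X}_s)]\qquad\text{for all }\Psi\in\tilde{\mathcal C}_s.$$

For $s=1$ the two sides are equal. By Lemma 3.4 for the merged scheme, $\tilde T$ maps $\tilde{\mathcal C}_{s+1}$ into $\tilde{\mathcal C}_s$. So the claim follows by induction once we show that

$$E[\Psi(\pi\mathbf X_{s+1})]\ge E[(\tilde T\Psi)(\pi\mathbf X_s)]\tag{8}$$

for each pattern $\Psi=\prod_{v\in K}[x_v=j_v]$ with $K\subseteq V_{s+1}$ and all $j_v\le k-2$.

The two sides of (8) are the expectations, at $x=\mathbf X_s$, of

$$\prod_{v\in K}\frac{B_{v,j_v}(x)}{D_v(x)}\qquad\text{and}\qquad H(x)=\prod_{v\in K}\frac{B_{v,j_v}(x)}{\tilde D_v(\pi x)}.$$

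Put $\delta_{vu}=g_{vu}(k)-g_{vu}(k-1)\ge0$ and

$$\xi_u(x)=(1-\theta_s)[x_u=k]-\theta_s[x_u=k-1].$$

Then $D_v(x)=\tilde D_v(\pi x)\,(1+z_v)$, where

$$z_v=\frac{1}{\tilde D_v(\pi x)}\sum_{u\in N(v)}\delta_{vu}\,\xi_u(x)>-1 .$$

Since $\prod_v(1+z_v)^{-1}\ge\exp(-\sum_vz_v)\ge1-\sum_vz_v$, the left side of (8) is at least

$$E[H(\mathbf X_s)]-\sum_{v\in K}\sum_{u\in N(v)}\delta_{vu}\,E[\Phi_v(\mathbf X_s)\,\xi_u(\mathbf X_s)],\qquad\Phi_v=(\tilde T\Psi/\tilde D_v)\circ\pi .$$

By Lemma 3.4, $\tilde T\Psi/\tilde D_v\in\tilde{\mathcal C}_s$, so $\Phi_v\in\mathcal C_s$. Inequality (5) with $j=k-1$ then gives

$$E[\Phi_v\,\xi_u]=\frac{\lambda_s(k-1)\,E[\Phi_v;X_u=k]-\lambda_s(k)\,E[\Phi_v;X_u=k-1]}{\lambda_s(k-1)+\lambda_s(k)}\le0 .$$

This proves (8). $\square$

### 3.4 The proof of the speed limit

**Proof of Theorem 3.1:** Start with any scheme, and fix $v\in V_i$ and $a\le b<k$. Merging $k-b-1$ times gives a scheme with levels $1,\dots,b+1$, which we mark by hats.

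By Lemma 3.6, $p_v(j)\ge\hat p_v(j)$ for all $j\le b$, and therefore $p_v(>b)\le\hat p_v(b+1)$. By (7), $\hat\lambda_s(b+1)=\lambda_s(>b)$ and $\hat\lambda_s(a)=\lambda_s(a)$. Let $\beta^*\le1$ be the largest value of $\hat\beta(\gamma,a)$ over the lines ending at $v$. Summing (4) over these lines, with $\Psi=1$, we obtain

$$\frac{p_v(>b)}{\lambda_i(>b)}\le\frac{\hat p_v(b+1)}{\hat\lambda_i(b+1)}\le\beta^*\frac{\hat p_v(a)}{\hat\lambda_i(a)}\le\beta^*\frac{p_v(a)}{\lambda_i(a)}.\tag{9}$$

Now take the scheme of Figure 1. Merging is linear, so $\hat g_{v'u}=w_{v'u}\hat G_s$ for $v'\in V_{s+1}$. Also $\hat G_s(a)=y_a$ and

$$\hat G_s(b+1)=\lambda_{s+1}(>b)/\lambda_s(>b)=r_s(b).$$

The weights of $v'$ sum to $1$, so $\hat\beta_{v'u}(a)=1-w_{v'u}(1-y_a/r_s(b))$. Since $w_{v'u}\ge\omega$ along every line, (9) implies (1).

The product in (1) is at most $1$. Hence $p_v(>b)\,q_i(j)\le q_i(>b)\,p_v(j)$ for all $j\le b$. Summing over $a\le j\le b$ and adding $p_v(>b)\,q_i(>b)$ to both sides gives the first inequality in (2). With $a=1$ it reads $p_v(>b)\le q_i(>b)$. Therefore,

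$$r_i-E[F(c_v)]=\sum_{b<k}(y_{b+1}-y_b)\big(q_i(>b)-p_v(>b)\big)\ge0 .\tag{10}$$

Averaging over $v\in V_i$ completes the proof. $\square$

### 3.5 The size of the gap

**Proof of Theorem 3.2:** *Lower bound.* Let $p$ be the average of $p_v$ over $V_i$, and let $\rho=y_1/y_k<1$. For a line $\gamma$ with successive weights $w_1,\dots,w_{i-1}$, we have

$$\beta(\gamma,1)=\prod_s\big(1-(1-\rho)w_s\big)\le1-(1-\rho)\max_sw_s\le1-\frac{1-\rho}{i-1}\sum_sw_s .$$

A slot $v$ always chooses $u$ with probability at least $\rho w_{vu}$, so $Prob[L(\gamma,1)]\ge\mu(1)\rho^{i-1}\prod_sw_s$. Moreover, Definition 2.2 gives

$$\kappa_i=\frac1{|V_i|}\sum_\gamma\Big(\prod_sw_s\Big)\Big(\sum_sw_s\Big),$$

where the sum is over all lines ending in $V_i$. Summing (4) over these lines, with $\Psi=1$ and $j=1$, yields

$$\frac{p(k)}{q_i(k)}\,q_i(1)\le p(1)-C_0\kappa_i,\qquad C_0=\frac{\mu(1)\rho^{i-1}(1-\rho)}{i-1}.$$

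For $j\ge2$ we have $p(k)q_i(j)/q_i(k)\le p(j)$, by (5) if $j<k$ and trivially if $j=k$. Adding these $k$ inequalities gives $p(k)\le q_i(k)(1-C_0\kappa_i)$. All terms in (10) are nonnegative, so keeping only $b=k-1$ gives

$$r_i-E[Av(P_i)]\ge(y_k-y_{k-1})\,q_i(k)\,C_0\,\kappa_i .$$

*Upper bound.* This part is a standard propagation of errors, as in [2]. For a probability vector $\eta$, let $\sigma(\eta)(j)=y_j\eta(j)/\sum_ly_l\eta(l)$, so that $q_{s+1}=\sigma(q_s)$. The map $\sigma$ is smooth near the simplex. In the Euclidean norm, choose $\Lambda\ge1$ such that, for all probability vectors $\eta$ and $q$,

$$\|\sigma'(q)\|\le\Lambda,\qquad|\sigma(\eta)-\sigma(q)-\sigma'(q)(\eta-q)|\le\Lambda|\eta-q|^2 .$$

Let $Y_v$ be the distribution of $X_v$ given the earlier generations. Then $Y_v=q_1$ on $V_1$. For later slots, $Y_v=\sigma(\eta_v)$, where $\eta_v(j)=\sum_uw_{vu}[X_u=j]$. We claim that for $v\in V_s$,

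$$E|Y_v-q_s|^2\le A_s\kappa(v),\qquad|E[Y_v]-q_s|\le A_s\kappa(v),\qquad A_s=(2\Lambda^2)^{s-1}.$$

This is clear for $s=1$. Assume it for $s$, and let $v\in V_{s+1}$. Given the generations before $s$, the levels $X_u$ for $u\in V_s$ are independent with distributions $Y_u$. Separating the conditional variance and using convexity, we get

$$E|\eta_v-q_s|^2\le\sum_uw_{vu}^2+\sum_uw_{vu}E|Y_u-q_s|^2\le A_s\kappa(v).$$

Similarly, $|E[\eta_v]-q_s|\le\sum_uw_{vu}|E[Y_u]-q_s|\le A_s\kappa(v)$. Applying $\sigma$ gives

$$E|Y_v-q_{s+1}|^2\le\Lambda^2A_s\kappa(v),\qquad|E[Y_v]-q_{s+1}|\le2\Lambda A_s\kappa(v),$$

which proves the claim. Since $E[Y_v]=p_v$, we may take $C_2=A_i(\sum_jy_j^2)^{1/2}$.

Finally, $\kappa_i>0$ for every structure, and $\kappa_i=(i-1)/n$ for the classical algorithm. The remaining assertions follow. $\square$

## 4 Practical implications

In [4], the moment ratio is used to estimate how many generations are needed. For selection alone, Theorem 3.1 turns that estimate into a lower bound that is valid on every architecture.

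The proof allows any distribution $\mu$, so the bound on $E[Av(P_i)]$ extends to a bounded positive $F$ on any probability space. To see this, apply it to $\lceil NF\rceil/N$ and let $N\to\infty$. For a fixed structure, $E[Av(P_i)]$ is the expectation of a continuous function of the initial fitness values that is bounded by their maximum, so dominated convergence applies.

For $F_1$ on $(-255,255)$, we have $r_i/\max F_1=2i/(2i+1)$ [4]. Hence no structure, however large, reaches an expected fitness of 95% of the optimum before generation 10, or of 99% before generation 50.

Small neighborhoods lower the ceiling. For uniform weights on at most $m$ neighbors, (1) holds with $\omega=1/m$. For $F_0$ and $m=2$, it bounds the odds of the better value by $2^{i-1}$, whereas the predicted odds are $3^{i-1}$. Table 1 compares these bounds with two structures. In the *$m$-ary tree*, the neighborhoods are disjoint sets of $m$ slots with uniform weights.

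| $i$ | Classical, $n=2$ | Binary tree | Bound (1), $\omega=1/2$ | Moment ratio |
|---|---|---|---|---|
| 2 | 2.250 | 2.250 | 2.333 | 2.500 |
| 3 | 2.344 | 2.484 | 2.600 | 2.800 |
| 4 | 2.379 | 2.676 | 2.778 | 2.929 |
| 5 | 2.392 | 2.812 | 2.882 | 2.976 |

*Table 1: Exact values of $E[Av(P_i)]$ for $F_0$ and two upper bounds, rounded.*

The factor in (1) cannot be improved in general. Take $k=2$ and the $m$-ary tree, and let $\mu(1)\to0$. To first order, each round multiplies the probability of level $1$ by $my_1/(y_1+(m-1)y_2)$. Both sides of (1) therefore tend to $1$.

Theorem 3.2 bears on the recommendation to divide a population. If all neighborhoods have at most $m$ slots, then $\sum_uw_{vu}^2\ge1/m$ for every $v$, and so $\kappa_i\ge(i-1)/m$. Thus islands of size $m$ leave a gap of at least $C_1(i-1)/m$, whatever their number and their migration schedule. A single population of size $n>(C_2/C_1)\,m$ is strictly better at generation $i$ than every such design. Our constants are crude and deteriorate as $i$ grows.

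Because (9) holds for all schemes, several common variants are covered as well.

- The ceiling $r_i$ remains valid if slots keep a chromosome unchanged, or receive fresh uniform immigrants. Both are described by neighborhoods of size one, with the immigrants placed in additional slots of $V_1$.
- It remains valid if each slot $v$ selects according to its own softened fitness $(F+d_v)^{\alpha_v}$, with $d_v\ge0$ and $0\le\alpha_v\le1$.
- If round $s$ uses a prescribed positive nondecreasing scaling $\phi_s(F)$, the ceiling becomes $E_{\mathcal S}[F\prod_{s<i}\phi_s(F)]\big/E_{\mathcal S}[\prod_{s<i}\phi_s(F)]$.

## 5 Discussion and final remarks

The moment ratio was introduced as an approximation for one large population. We have shown that it is the exact supremum of what proportional selection can achieve in a given number of generations, over all population structures.

It is tempting to explain this by saying that one round multiplies the odds of fitness $y$ against a lower fitness $y'$ by at most $y/y'$. That would be domination in the likelihood ratio order, and it is false.

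**Example 5.1** Let $F$ take the values $1$, $2$ and $M$ on fractions $\varepsilon$, $\varepsilon$ and $1-2\varepsilon$ of $\mathcal S$. Let $V_1=\{u,u'\}$. Let $V_2$ have $n$ slots, each with weight $M/(M+1)$ on $u$ and $1/(M+1)$ on $u'$. Let $V_3=\{v\}$, with uniform weights.

For $y\in\{1,2\}$, as $\varepsilon\to0$, the ratio $Prob[F(c_v)=y]/\varepsilon$ tends to the sum of two terms. They are the probabilities that $F(c_v)=y$ when the initial fitnesses are $(y,M)$ and $(M,y)$. The second tends to $0$ as $M\to\infty$. In the first case, each slot of $V_2$ copies $u$ with probability $y/(y+1)$. Unless all of them do, $v$ receives $y$ with probability at most $ny/M$. So the first term tends to $(y/(y+1))^n$, and

$$\lim_{M\to\infty}\lim_{\varepsilon\to0}\frac{p_v(2)}{p_v(1)}=\Big(\frac43\Big)^n,\qquad\text{whereas}\qquad\frac{q_3(2)}{q_3(1)}=4 .$$

Here the better of two poor chromosomes gains by shutting out a far superior one. This is why Lemma 3.5 is restricted to the top level, and why the levels are merged two at a time from the top.

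Our results concern selection alone, with weights that do not depend on the run. Sending the best chromosome of an island as a migrant is an additional act of selection, and is not covered. Nor are crossover and mutation; with these operators, the measurements for De Jong's fifth function in [4] lie well above the moment ratio. We leave two questions open. Does the infinite population still bound every structure under a monotone mutation operator, such as bit flips when fitness increases with the number of ones? And, for the classical algorithm, is $E[Av(P_i)]$ always nondecreasing in $n$?
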